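# When Do Ridge Weights Preserve Double Robustness? Sharp Thresholds for Proxy Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Density ratio-free doubly robust proxy causal learning evaluates its identification formula with Gaussian kernel ridge weights instead of kernel smoothing. We ask whether the estimator is uniformly consistent when it is handed a correct bridge function. For treatments uniform on the $d$-sphere, the answer depends on the Hölder smoothness $s$ of the conditional mean embeddings and on how the regularizer is chosen. With a deterministic schedule, the threshold is $s=(d-1)/2$, even if both bridges are correct. With the best data-dependent choice, it is $(d-2)/2$ if the outcome bridge is correct, and $d(d-1)/(2d+2)$ if only the treatment bridge is. A regularizer drawn at random attains both of these thresholds. Averaging over the regularization path removes the threshold. We also obtain exact sup-norm rates for Gaussian kernel ridge regression: oracle tuning is polynomially suboptimal, while the path average attains the classical minimax rate.

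## 1 Introduction and related works

Proxy causal learning (PCL) recovers the effect of a treatment under hidden confounding from two proxies of the confounder. Identification goes through an *outcome bridge function* [2, 3] or a *treatment bridge function* [4, 5]. Doubly robust (DR) formulas combine the two and need only one to be correct. Cui et al. [4] gave such a formula for binary treatments, and Wu et al. [6] reached continuous treatments by kernel smoothing.

Bozkurt et al. [1] write the DR correction as a conditional expectation given the treatment and estimate it by kernel ridge regression (KRR), with high-dimensional treatments in mind. They prove uniform consistency when the relevant conditional mean embeddings lie in the treatment kernel's reproducing kernel Hilbert space (RKHS). Later work uses neural embeddings [7] or locally smoothed pseudo-outcomes [8]. These papers leave a basic question unanswered: *does a correct bridge still give a correct estimate once ridge weights replace smoothing weights?* Smoothing weights are local, whereas ridge weights can carry confounding from distant doses to the dose of interest.

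Existing KRR theory does not settle the question. Fischer and Steinwart [9] give sufficient conditions for sup-norm convergence through source conditions. Dommel and Lakshmanan [10] give polynomial upper bounds for a Gaussian kernel of fixed width. Hou and Li [11] study Hölder targets for kernels of Sobolev type, and find that the Bessel kernel has optimal bias while some norm-equivalent kernels do not. Vazquez and Bect [12] connect the pointwise consistency of kriging to Lebesgue constants.

We draw on several classical ideas from harmonic analysis. The index $(d-1)/2$ governs uniform convergence of spherical harmonic expansions [13, 14], and remote singularities can focus at a point [15]. Averaging absolute errors over cutoffs comes from the theory of strong summability [16], and smooth cutoffs have localized kernels [17]. To our knowledge, the exponent $d(d-1)/(2d+2)$ and the statistical results below are new.

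Our contributions are: (i) we find the smoothness thresholds for uniform consistency of the estimator of [1], under deterministic and arbitrary data-dependent regularization; (ii) we give a model where it fails although both bridges are known and linear in the treatment; (iii) we repair it by averaging over the regularization path; and (iv) we prove matching upper and lower sup-norm rates for Gaussian KRR.

Section (2) gives the setting, Section (3) the estimators, and Section (4) the results. Section (5) presents the example and Section (6) concludes. Proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and identification

We observe $n$ i.i.d. copies of an outcome $Y$, a treatment $A$, a treatment proxy $Z$ and an outcome proxy $W$. The confounder $U$ is hidden. The target is the dose-response $\theta(a)=\mathbb E[\mathbb E[Y\mid A=a,U]]$.

**Assumption 2.1 (Proxy model).** We have $Y\perp Z\mid U,A$ and $W\perp (Z,A)\mid U$. For every $a$, the maps $\ell\mapsto\mathbb E[\ell(U)\mid Z,A=a]$ and $\ell\mapsto\mathbb E[\ell(U)\mid W,A=a]$ are injective on square-integrable functions.

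We call an outcome bridge $h$, respectively a treatment bridge $\varphi$, *correct* if, for all $a$,
$$\mathbb E[Y-h(W,a)\mid Z,A=a]=0,\qquad\text{respectively}\qquad \mathbb E[\varphi(Z,a)\mid W,A=a]=\frac{p(W)}{p(W\mid a)}.$$

**Theorem 2.2 (Doubly robust identification [1, Theorem 2.7]).** Under Assumption (2.1), if $h$ or $\varphi$ is correct, then
$$\theta(a)=\mathbb E[h(W,a)]+\mathbb E[\varphi(Z,a)(Y-h(W,a))\mid A=a].$$

## 3 Nonparametric kernel methods

### 3.1 Reproducing kernel Hilbert spaces

The proxies carry kernels bounded by one, with separable RKHSs and feature maps $\phi_{\mathcal Z},\phi_{\mathcal W}$. The treatment carries the Gaussian kernel $\exp(-|a-a'|^2/2l^2)$ with fixed $l$, and feature map $\phi_{\mathcal A}$. As in [1], we take $h\in\mathcal H_{\mathcal W}\otimes\mathcal H_{\mathcal A}$ and $\varphi\in\mathcal H_{\mathcal Z}\otimes\mathcal H_{\mathcal A}$. Write $h_a=h(\cdot,a)$ and $\varphi_a=\varphi(\cdot,a)$, and define
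$$X=\big(Y\phi_{\mathcal Z}(Z),\ \phi_{\mathcal Z}(Z)\otimes\phi_{\mathcal W}(W)\big),\qquad m(a)=(m_1(a),m_2(a))=\mathbb E[X\mid A=a].$$
Theorem (2.2) becomes
$$\theta(a)=\mathbb E[h_a(W)]+\langle\varphi_a,m_1(a)\rangle-\langle\varphi_a\otimes h_a,m_2(a)\rangle.\tag{1}$$

The analysis in [1] assumes that $m_2(a)=G\phi_{\mathcal A}(a)$ for a Hilbert–Schmidt operator $G$. With a Gaussian kernel, this forces $m_2$ to be analytic, and it can even contradict the bridge assumption.

**Proposition 3.1.** Suppose that $A$ has a Lebesgue density on a Euclidean space and that $\mathbb E[\phi_{\mathcal W}(W)]\ne0$. If $\mathcal H_{\mathcal Z}\otimes\mathcal H_{\mathcal A}$ contains a correct treatment bridge, then no such $G$ exists.

We therefore work with ordinary smoothness. Let $\mathbb S$ be the unit sphere in $\mathbb R^{d+1}$, with $d\ge2$. This is the natural domain of normalized embeddings, and it has no boundary effects. Let $\mathcal P_N$ denote the polynomials of degree at most $N$. For scalar or Hilbert-valued $f$ and $s>0$, put
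$$\|f\|_{(s)}=\|f\|_\infty+\sup_{N\ge1}N^s\inf_{p\in\mathcal P_N}\|f-p\|_\infty .$$
This is the Hölder–Zygmund norm. For noninteger $s$ it defines the usual Hölder class [14].

**Definition 3.2.** An *$s$-smooth instance with bound $B$* consists of a law satisfying Assumption (2.1), with $A$ uniform on $\mathbb S$, and bridges $h,\varphi$ of which at least one is correct, such that
$$\|h\|,\ \|\varphi\|,\ \|m\|_{(s)}\le B,\qquad \mathbb E[e^{Y^2/B^2}\mid A]\le2.$$

### 3.2 Doubly robust algorithm and three tuning rules

With ridge weights $\xi^\lambda(a)=(K_{AA}+n\lambda I)^{-1}K_{Aa}$, the estimator of [1] is
$$\hat\theta_{\lambda,\lambda'}(a)=\frac1n\sum_i h(W_i,a)+\sum_i\xi_i^\lambda(a)\varphi(Z_i,a)Y_i-\sum_i\xi_i^{\lambda'}(a)\varphi(Z_i,a)h(W_i,a).\tag{2}$$
Let $\mu_0>\mu_1>\cdots$ be the distinct eigenvalues of the Gaussian kernel on $\mathbb S$, given in S.M. (A). Let $N(\lambda)\ge1$ be an integer minimizing $|\log(\mu_N/\lambda)|$.

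**Algorithm 1 (Tuning rules).** Given an integer $M$, set $\lambda'=\lambda$ and use one of the following.

1. *Deterministic:* take $\lambda=\mu_M$.
2. *Selected:* take $\lambda=\mu_N$, with $N$ drawn uniformly from $\{M,\dots,2M-1\}$ independently of the data.
3. *Averaged:* average (2) over $\lambda=\mu_M^{v}$, where $v$ has a fixed smooth density supported in $[1,2]$.

## 4 Consistency results

Each tuning method loses a number $\sigma$ of derivatives:

| Correct bridge | Deterministic | Selected | Averaged |
|---|---|---|---|
| Treatment | $\frac{d-1}{2}$ | $\frac{d(d-1)}{2(d+1)}$ | $0$ |
| Outcome, or both | $\frac{d-1}{2}$ | $\frac{d-2}{2}$ | $0$ |

Let $\Lambda_n=[\exp(-n^{1/(2d)}),1]$. This range eventually contains every polynomially decaying schedule, including those of [1].

**Theorem 4.1 (Thresholds).**

(i) Fix a cell of the table and let $s>\sigma$. With $M=N(n^{-1/4})$, the corresponding rule satisfies $\|\hat\theta-\theta\|_\infty\to0$ in probability on every $s$-smooth instance of that row.

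(ii) Let $0<s<(d-1)/2$. For every deterministic sequence $\lambda_n\in\Lambda_n$, there is an $s$-smooth instance with both bridges correct on which $\hat\theta_{\lambda_n,\lambda'}$ is not uniformly consistent, however $\lambda'$ is chosen.

(iii) Fix a cell in the column "Selected" and let $0<s<\sigma$. There are $c>0$ and a single $s$-smooth instance of that row such that
$$\mathbb P\Big(\inf_{\lambda\in\Lambda_n,\ \lambda'>0}\|\hat\theta_{\lambda,\lambda'}-\theta\|_\infty\ge c\Big)\to1.$$
In the second row, this instance has both bridges correct.

Part (iii) covers cross-validation and even an oracle that knows $\theta$. The next theorem shows that the same losses determine the rates, and it allows arbitrarily small regularizers.

**Theorem 4.2 (Rates).** Let $s\ge d/2$ and $B\ge3$. For $\sigma$ in the first row, put
$$\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac{s-\sigma}{2(s-\sigma)+d}},\qquad M\asymp\Big(\frac{n}{\log n}\Big)^{\frac1{2(s-\sigma)+d}}.$$

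(i) The corresponding rule has $\|\hat\theta-\theta\|_\infty=O_p(\rho_n)$, uniformly over $s$-smooth instances with bound $B$.

(ii) For $\sigma=(d-1)/2$, every deterministic sequence $\lambda_n\in(0,1]$ has error at least $c\rho_n$ with probability tending to one, along some sequence of such instances.

(iii) For $\sigma=d(d-1)/(2d+2)$, a single such instance has $\inf_{\lambda,\lambda'\in(0,1]}\|\hat\theta_{\lambda,\lambda'}-\theta\|_\infty\ge c\rho_n$ with probability tending to one.

The instances in (ii) and (iii) are ordinary regressions with Gaussian noise, so these are also the exact rates of Gaussian KRR. For the averaged rule, $\rho_n$ is Stone's sup-norm minimax rate [18].

**Remark 4.3 (Estimated bridges).** Suppose that $\hat h\to h$ and $\hat\varphi\to\varphi$ in RKHS norm at a polynomial rate, and that $\lambda,\lambda'\in[n^{-C},1]$. Lemmas (B.1) and (D.1) bound the fitted embeddings by a power of $\log n$. Substituting $\hat h,\hat\varphi$ therefore changes (2) by $o_p(1)$ uniformly, and Theorem (4.1) carries over to this range without sample splitting.

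**Remark 4.4.** Lemmas (B.1)(ii) and (C.2) apply equally to partial sums of spherical harmonic expansions. Hence every $f$ with $\|f\|_{(s)}<\infty$ has a uniformly convergent subsequence of partial sums if and only if $s>d(d-1)/(2d+2)$. On the ordinary sphere, this threshold is $1/3$.

## 5 An explicit example

Let $U,Z,W\in\{-1,1\}$, with delta kernels on the proxies. For a function $g:[-1,1]\to[1/8,3/8]$, set
$$\mathbb P(U=u,Z=z\mid A=a)=\tfrac14\{1+u\,g(a_1)(a_2+z)\}.$$
Obtain $W$ by flipping $U$ independently with probability $1/4$. Let $Y=A_2U+\varepsilon$, with independent standard normal noise.

Both proxies are complete at every dose, since $\operatorname{Cov}(U,Z\mid A=a)=g(a_1)\neq0$ and the flip is an invertible channel. Symmetry gives $\mathbb E[U]=0$, so $\theta\equiv0$. Moreover $\mathbb E[W\mid U]=U/2$ and $\sum_z(1-a_2z)\mathbb P(u,z\mid a)=1/2$. The unique bridges are therefore
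$$h(w,a)=2a_2w,\qquad \varphi(z,a)=1-a_2z.$$
They lie in the RKHSs and do not depend on $g$. The instance is $s$-smooth whenever $\|g(a_1)\|_{(s)}<\infty$.

The first term of (2) alone estimates $\theta$ uniformly at rate $n^{-1/2}$. At the poles $\pm e=(\pm1,0,\dots,0)$, however, $h=0$ and $\varphi=1$. There (2) is the ridge estimate of
$$\mathbb E[Y\mid A=a]=a_2^2\,g(a_1).$$
This function is pure confounding bias. It vanishes quadratically at the poles, yet S.M. (C) shows that the ridge weights can focus it there and make the DR estimate diverge.

## 6 Discussion and conclusion

Gaussian ridge weights preserve double robustness in sup norm only if the conditional mean embeddings have about $d/2$ derivatives. This obstruction is present in fixed dimension. Selecting the regularizer recovers at most half a derivative, while averaging along the regularization path recovers the whole loss.

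The results concern uniform treatments on a sphere and a fixed length scale. Theorem (4.1) does not address $s=\sigma$ or regularizers below $\Lambda_n$. Other treatment laws and exact rates for $s<d/2$ remain open, and we have not measured the size of these effects in finite samples.

# Supplementary Material

Section (A) describes the population ridge operator. Sections (B) and (C) bound its bias from above and below. Section (D) controls the sampling error, and Section (E) proves the main results. Constants $c,C$ may depend on $d,l,s,B$ and on fixed cutoff functions. Throughout, $\nu=(d-1)/2$, $\sigma_*=\nu d/(d+1)$ and $N=N(\lambda)$.

## A Gaussian ridge regression as a spectral cutoff

Integrals over $\mathbb S$ use the uniform probability. Let $\Pi_k$ project onto the spherical harmonics of degree $k$, a space of dimension $d_k\sim ck^{2\nu}$. Its kernel is $d_kP_k(a\cdot x)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. We use the standard facts [14, 19]
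$$tP_k=\frac{(k+2\nu)P_{k+1}+kP_{k-1}}{2(k+\nu)},\qquad |P_k(\cos\vartheta)|\le\min\{1,C(k\sin\vartheta)^{-\nu}\}.\tag{3}$$
By the recurrence, the leading coefficient of $P_k$ is of order $2^kk^{-\nu}$.

The Gaussian kernel has strictly decreasing eigenvalues $\mu_k=c\,I_{k+\nu}(l^{-2})$, where $I$ is the modified Bessel function [20]. Its power series gives $\mu_{k+1}/\mu_k\le C/(k+1)$ and $\log(1/\mu_k)\sim k\log k$.

The population ridge operator is $R_\lambda=\sum_kr_k\Pi_k$, with $r_k=\mu_k/(\mu_k+\lambda)$. For $N\ge2$ we have $\mu_N\mu_{N+1}\le\lambda^2\le\mu_N\mu_{N-1}$. Since $r_k\le\mu_k/\lambda$ and $1-r_k\le\lambda/\mu_k$, it follows that
$$|r_k-\mathbf 1[k\le N]|\le CN^{-1/2}2^{-|k-N|}\qquad(k\ne N).\tag{4}$$
This also holds for $N=1$ after enlarging $C$.

A multiplier $u=(u_k)$ has kernel $K_u(t)=\sum_k u_kd_kP_k(t)$. By (3), $(1-t)K_u=K_{\mathcal Lu}$, where
$$(\mathcal Lu)_k=-\tfrac12(u_{k+1}-2u_k+u_{k-1})-\frac{\nu}{2(k+\nu)}(u_{k+1}-u_{k-1}).$$

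**Lemma A.1.** Let $1\le\Delta\le N$. Suppose that $u$ is smooth on $[0,\infty)$, constant on $[0,cN]$, and supported in a subinterval of $[0,CN]$ of length at most $C\Delta$. Suppose also that $|u^{(j)}|\le C_j\Delta^{-j}$ for all $j$. Then $|\mathcal L^ju|\le C_j'\Delta^{-2j}$ and $\|K_u\|_1\le C(N/\Delta)^\nu$.

*Proof.* We may assume that $N$ is large. Where $u$ varies, the $i$th derivative of $1/(k+\nu)$ is $O(\Delta^{-1-i})$. Each application of $\mathcal L$ therefore gains a factor $\Delta^{-2}$, and it enlarges the support by one on each side. Parseval's identity gives
$$\|(1+\Delta^2(1-t))^dK_u\|_2^2\le C\Delta N^{2\nu}.$$
Since $\int(1+\Delta^2(1-a\cdot x))^{-2d}dx\le C\Delta^{-d}$, Cauchy–Schwarz completes the proof. ∎

## B Upper bounds on the bias

Let $\|f\|_{(s)}\le B$, and put
$$b_k=\sqrt{d_k}\|\Pi_kf\|_2\ge\|\Pi_kf\|_\infty,\qquad \mathcal E_N(f)=\sum_k2^{-|k-N|}b_k.$$
Polynomial approximation gives $\sum_{k\ge M}\|\Pi_kf\|_2^2\le CM^{-2s}$. By Cauchy–Schwarz,
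$$\mathcal E_N(f)\le CN^{\nu-s},\qquad \frac1M\sum_{M/2\le k\le4M}b_k+\frac1M\sum_{M\le N<2M}\mathcal E_N(f)\le CM^{\nu-1/2-s}.\tag{5}$$

**Lemma B.1.** Let $\bar R_M$ be the average of $R_\lambda$ under the third rule. Then:

(i) $\|R_\lambda f-f\|_\infty\le CN^{\nu-s}$;

(ii) $M^{-1}\sum_{M\le N<2M}\|R_{\mu_N}f-f\|_\infty\le CM^{\sigma_*-s}$;

(iii) $\|\bar R_Mf-f\|_\infty\le CM^{-s}$.

*Proof.* Fix a smooth $\eta:\mathbb R\to[0,1]$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. For a power of two $\Delta\le N$, let $V_\Delta$ have multiplier $\eta((k-N)/\Delta)$.

Lemma (A.1) applies to $V_\Delta$ when $\Delta>N/2$, and to each difference $V_{2\Delta}-V_\Delta$. Summing a geometric series gives $\|V_\Delta\|_{\infty\to\infty}\le C(N/\Delta)^\nu$. Since $V_\Delta$ reproduces $\mathcal P_N$, Equation (4) yields
$$\|R_\lambda f-f\|_\infty\le C(N/\Delta)^\nu N^{-s}+\sum_{N<k<N+\Delta}b_k+C\mathcal E_N(f).$$
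Taking $\Delta=1$ proves (i). By (5), the average over $M\le N<2M$ is at most
$$CM^{-s}\{(M/\Delta)^\nu+\Delta M^{\nu-1/2}\}.$$
Taking $\Delta\asymp M^{1/(d+1)}$ proves (ii).

For (iii), write $\ell(k)=\log(1/\mu_k)$ and $L=\ell(M)$. The Bessel series and Stirling's formula extend $\ell$ holomorphically to a right half-plane, with $|\ell(z)|\le C|z|\log|z|$. Cauchy's estimates give $|\ell^{(j)}(k)|\le C_jLM^{-j}$ for $k\asymp M$.

Let $\Omega$ be the survival function of $v$, and let $S$ be standard logistic. At $\lambda=e^{-Lv}$ we have $r_k=\mathbb P(Lv+S>\ell(k)\mid v)$. Thus $\bar R_M$ is the expectation over $S$ of the operator with multiplier $\Omega((\ell(k)-S)/L)$.

If $|S|\le L/2$, this multiplier equals one up to degree $cM$ and satisfies Lemma (A.1) with $N=\Delta=M$. Its error on $f$ is then $O(M^{-s})$. Otherwise it is bounded by one and vanishes above degree $C|S|$, so its operator norm is $O(|S|^{d/2})$. The exponential tails of $S$ make this case negligible. ∎

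A correct outcome bridge improves on part (ii).

**Lemma B.2.** If $h$ is correct, then
$$\sup_a|\langle\varphi_a,R_\lambda m_1(a)\rangle-\langle\varphi_a\otimes h_a,R_\lambda m_2(a)\rangle|\le C\mathcal E_N(m_2).$$

*Proof.* The bridge equation gives $\langle\varphi_a,m_1(x)\rangle=\langle\varphi_a\otimes h_x,m_2(x)\rangle$. Expand $h_x=\sum_y\sqrt{\mu_{\deg y}}\,y(x)h^y$ over an orthonormal basis of spherical harmonics $y$, where $\|h^y\|\le B$. The left side is at most
$$B^2\sum_y\sqrt{\mu_{\deg y}}\,\|R_\lambda(ym_2)-yR_\lambda m_2\|_\infty.$$
For $\deg y=j$,
$$R_\lambda(ym_2)-yR_\lambda m_2=\sum_{|i-k|\le j}(r_i-r_k)\Pi_i(y\Pi_km_2).$$
Here $|r_i-r_k|\le C2^{j-|k-N|}$ by (4). Also $\|\Pi_i(y\Pi_km_2)\|_\infty\le\sqrt{d_id_j}\|\Pi_km_2\|_2\le C(j+1)^{2\nu}b_k$. The resulting sum over $y$ converges because $\mu_j$ decays factorially. ∎

## C Lower bounds on the bias

### C.1 Both bridges correct

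In the example of Section (5), write $t=a_1$. Rotating about the polar axis shows that the bias at $\pm e$ is $d^{-1}R_\lambda[(1-t^2)g](\pm e)$. Define
$$J_\lambda(g)=\max_\pm\big|R_\lambda[(1-t^2)g](\pm e)\big|,$$
and let $T_k$ denote the Chebyshev polynomials.

**Lemma C.1.**

(i) $J_\lambda(T_{N-1})\ge cN^\nu$ for large $N$.

(ii) If $0<s<\nu-1/2$, some $q(t)$ with $\|q\|_{(s)}<\infty$ has $J_\lambda(q)\to\infty$ as $\lambda\to0$.

(iii) For continuous $g$ and almost every $(c_0,c_1)$, $J_\lambda(g+c_0+c_1t)>0$ for all $\lambda>0$.

*Proof.* Let $p_k(t)$ be the orthonormal polynomials for the weight $1-t^2$ on $\mathbb S$. The polynomial $(1-t^2)p_k$ is orthogonal to degrees below $k$, has the parity of $k$, and vanishes at $1$. Hence it equals $\gamma_k(P_k-P_{k+2})$. Its $L^2$ norm is at most one, so $\gamma_k^2\le d_k$.

With $\beta_k(g)=\gamma_k\int(1-t^2)gp_k$, we obtain
$$(1-t^2)g=\sum_k\beta_k(g)(P_k-P_{k+2}).$$
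Therefore $J_\lambda(g)=|J^0|+|J^1|$, where $J^0$ and $J^1$ are the sums of $(r_k-r_{k+2})\beta_k(g)$ over even and odd $k$. The sum containing $k=N-1$ does not involve $r_N$, so (4) gives
$$J_\lambda(g)\ge|\beta_{N-1}(g)|-CN^{-1/2}\sum_k2^{-|k-N|}|\beta_k(g)|.\tag{6}$$
We also have
$$\beta_k(T_j)=0\ \ (j<k),\qquad|\beta_k(T_k)|\asymp k^\nu,\qquad\sum_j\beta_k(T_j)^2\le Cd_k.\tag{7}$$
The first claim is orthogonality, and the second follows by comparing leading coefficients. The third is Bessel's inequality, since the law of $t$ is dominated by a multiple of the arcsine law. Equations (6) and (7) prove (i).

For (ii), fix $s<s'<\nu-1/2$ and put $\tau_k=k^{-s'-1/2}|\beta_k(T_k)|\asymp k^{\nu-1/2-s'}$. Construct
$$q_K=\sum_{k=2}^K\epsilon_kk^{-s'-1/2}T_k$$
in decreasing order of $k$. If the terms already chosen contribute at least $\tau_k$ in absolute value to $\beta_k$, set $\epsilon_k=0$. Otherwise take $\epsilon_k=\pm2$ with equal probability. Lower degrees do not affect $\beta_k$, so $|\beta_k(q_K)|\ge\tau_k$ for $2\le k\le K$.

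The $\epsilon_k$ are bounded martingale differences in this order. By Azuma's inequality, (7) and a union bound, some realization satisfies
$$|\beta_k(q_K)|\le C\tau_k\sqrt{\log k},\qquad\Big\|\sum_{2^j\le k<2^{j+1}}\epsilon_kk^{-s'-1/2}T_k\Big\|_\infty\le C\sqrt j\,2^{-js'}$$
for all $k\ge2$ and $j\ge1$, with $C$ independent of $K$. For the second bound, it suffices to check $C2^j$ equally spaced angles.

A diagonal subsequence of $q_K$ converges uniformly to some $q$ with $\|q\|_{(s)}<\infty$ and the same bounds on $\beta_k$. Then (6) gives $J_\lambda(q)\ge\tau_{N-1}/2\to\infty$.

For (iii), adding $c_0+c_1t$ shifts $J^0$ by $c_0\beta_0(1)(r_0-r_2)$ and $J^1$ by $c_1\beta_1(t)(r_1-r_3)$. Both coefficients are nonzero. The pairs $(c_0,c_1)$ for which both sums vanish thus lie on a smooth curve parametrized by $\lambda$, which is a null set. ∎

### C.2 Only the treatment bridge correct

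We place waves of different frequencies on separated caps. Each wave focuses at the center of its cap whenever the cutoff falls in its frequency window, and the windows cover all large cutoffs.

**Lemma C.2.** For every $s>0$, there is a scalar $f$ with $\|f\|_{(s)}\le1$ such that $\|f-R_\lambda f\|_\infty\ge cN^{\sigma_*-s}$ for all $\lambda\in(0,1]$.

*Proof.* Put $k_i=i^{1+1/d}$ and $\Delta_i=k_{i+1}-k_i\asymp i^{1/d}$. By a volume argument, we can successively choose points $x_i$ in a cap of angular diameter $\pi/2$ with
$$|x_i-x_j|\ge c\max(i,j)^{-1/d}\qquad(i\ne j).$$
Let $\chi$ be smooth, supported in $[-1,2]$, and equal to $v^{2d-1}$ for $v\in[0,1]$. For $i$ above a large constant, define
$$u_i(k)=\chi\Big(\frac{k-k_i}{\Delta_i}\Big),\qquad w_i=\Delta_i^{2d}\mathcal L^du_i,\qquad\psi_i(x)=k_i^{-\nu}\Delta_i^{-\nu-1}K_{w_i}(x\cdot x_i).$$

*Smoothness.* By (3), any bounded multiplier $w$ supported within $C\Delta_i$ of $k_i$ satisfies
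$$k_i^{-\nu}\Delta_i^{-\nu-1}|K_w(\cos\vartheta)|\le C\Delta_i^{-\nu}\min\{k_i^\nu,(\sin\vartheta)^{-\nu}\}.\tag{8}$$
For each $j\ge0$ we have $K_{w_i}=(\Delta_i^2(1-t))^{d-j}K_w$, where $w=\Delta_i^{2j}\mathcal L^ju_i$ is bounded by Lemma (A.1). Apply (8) with $j=0$ when $\vartheta\le1/\Delta_i$, and with a large fixed $j$ otherwise. Near the antipode, use $k_i\asymp\Delta_i^{d+1}$. This gives
$$|\psi_i(x)|\le C(1+\Delta_i|x-x_i|)^{-d-1}.$$
The separation of the centers implies $\sum_{I\le i<2I}|\psi_i|\le C$, and hence
$$\sum_{i\ge I}k_i^{-s}|\psi_i|\le Ck_I^{-s}.\tag{9}$$
Since $\psi_i$ has degree at most $2k_i$, the function $f=\sum_ik_i^{-s}\psi_i$ has $\|f\|_{(s)}<\infty$.

*Focusing.* Suppose that $k_i\le N<k_{i+1}$. Since $\Delta_i\to\infty$ and $\Delta_i/k_i\to0$,
$$w_i(k)=(-1/2)^d\chi^{(2d)}((k-k_i)/\Delta_i)+o(1)$$
uniformly in $k$. By (4) and a Riemann sum,
$$\Big|\sum_k(1-r_k)d_kw_i(k)\Big|=d_N\Delta_i\{2^{-d}(2d-1)!+o(1)\}.$$
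Thus $|(I-R_\lambda)\psi_i(x_i)|\asymp(N/\Delta_i)^\nu\asymp N^{\sigma_*}$.

*Other waves.* If $0<|j-i|\le4$, then (8) and the separation give $(I-R_\lambda)\psi_j(x_i)=O(1)$. If $|j-i|>4$, the spectrum of $\psi_j$ lies at distance at least $c\Delta_{\max(i,j)}$ from $N$. By (4),
$$\|(I-R_\lambda)\psi_j-\mathbf 1[j>i]\psi_j\|_\infty\le Ck_j^\nu2^{-c\Delta_{\max(i,j)}}.$$
Together with (9), this shows that the terms $j\ne i$ contribute $O(N^{-s})$ in total to $(I-R_\lambda)f(x_i)$.

The claim follows for large $N$. For the remaining $\lambda$ it follows by compactness, because $R_\lambda f\ne f$. Finally, rescale $f$. ∎

## D Sampling error

Write $\hat m_\lambda(a)=\sum_i\xi^\lambda_i(a)X_i$. Both lemmas assume $M^d\log n=o(n)$, and both hold uniformly over instances with bound $B$.

**Lemma D.1.** With probability tending to one, every $\lambda\le1$ with $N(\lambda)\le M$ satisfies
$$\|\hat m_\lambda-R_\lambda m\|_\infty\le C(1+M^{d/2-s})\sqrt{M^d\log n/n}.$$

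*Proof.* Let $\Sigma$ and $\hat\Sigma$ be the population and empirical uncentered covariance operators of $\phi_{\mathcal A}(A)$. Put
$$\Phi=(\Sigma+\lambda)^{-1/2}\phi_{\mathcal A},\qquad\Gamma_\lambda=(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}.$$
Then $\|\Phi(a)\|^2=\sum_kr_kd_k\le CN^d$, and $\|\Gamma_\lambda\|$ is nonincreasing in $\lambda$. The operator Bernstein inequality [21] shows that
$$\|\Gamma_\lambda\|\le1/4\quad\text{for all }\lambda\ge\mu_{M+1},\tag{10}$$
except with probability $CM^d\exp(-cn/M^d)\to0$.

We have $\xi_i^\lambda(a)=n^{-1}\langle\Phi(a),(I+\Gamma_\lambda)^{-1}\Phi(A_i)\rangle$. On (10), this gives $|\xi^\lambda(a)|^2\le2\|\Phi(a)\|^2/n$. With $\varrho=m-R_\lambda m$ and $\zeta=(\mathbb P_n-\mathbb P)[\varrho\otimes\Phi]$, the normal equations give
$$\hat m_\lambda(a)-R_\lambda m(a)=\sum_i\xi_i^\lambda(a)(X_i-m(A_i))+\zeta(I+\Gamma_\lambda)^{-1}\Phi(a).$$

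Independent centered Hilbert-valued variables $D_i$ satisfy [22]
$$\mathbb E\cosh\Big(\tau\Big\|\sum_i D_i\Big\|\Big)\le\prod_i\mathbb E\big[e^{\tau\|D_i\|}-\tau\|D_i\|\big],$$
so the usual sub-Gaussian and Bernstein tail bounds apply. Fix $(\lambda,a)$ and any exponent $K$. Conditioning on the treatments bounds the first term by $C\sqrt{N^d\log n/n}$, outside probability $n^{-K}$.

For the second term, (4) gives $\|\varrho\|_2\le CN^{-s}$, and Lemma (B.1) gives $\|\varrho\|_\infty\le CN^{\nu-s}$. Bernstein's inequality then yields $\|\zeta\|\le CN^{d/2-s}\sqrt{\log n/n}$, again outside probability $n^{-K}$. These two estimates prove the bound at a fixed $(\lambda,a)$.

To make it uniform, note that on (10),
$$|\lambda\partial_\lambda\xi^\lambda|\le|\xi^\lambda|,\qquad n|\xi^\lambda(a)-\xi^\lambda(a')|^2\le2\|\Phi(a)-\Phi(a')\|^2\le CM^{d+2}|a-a'|^2.$$
The population kernel obeys the corresponding bounds in $L^2$. Also, $\log\lambda$ ranges over an interval of length $O(M\log(M+1))$. A union bound over a net of size polynomial in $n$ finishes the proof. ∎

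**Lemma D.2.** Let $Y=f(A)+\varepsilon$ with independent standard normal noise, and let $\hat f_\lambda$ be its ridge fit. Suppose that $M\ge n^{c_0}$ for some $c_0>0$. With probability tending to one,
$$\inf_{0<\lambda\le\mu_M}\|\hat f_\lambda-f\|_\infty\ge c\sqrt{M^d\log n/n}.$$

*Proof.* Put $D=\sum_{k\le M}d_k\asymp M^d$, and condition on treatments satisfying (10). Then $\hat\Sigma\succeq\frac34\Sigma-\frac14\mu_MI$, so $\hat\Sigma$ has at least $D$ eigenvalues of size $\mu_M/2$ or more. For $\lambda\le\mu_M$, the matrix $H_\lambda=K_{AA}(K_{AA}+n\lambda I)^{-1}$ therefore has at least $D$ eigenvalues of size $1/3$ or more.

The squared distances of its rows from any subspace of dimension at most $D/2$ thus sum to at least $D/18$. We can choose $\lfloor D/2\rfloor$ rows, each at distance at least $\delta=\sqrt{D/(18n)}$ from the span of the preceding ones.

Given the preceding fitted values, each corresponding fitted value is Gaussian with variance at least $\delta^2$. The probability that all their errors are at most $\delta\sqrt{\log D}$ is therefore bounded, for large $D$, by
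$$\mathbb P\big(|\varepsilon|\le\sqrt{\log D}\big)^{\lfloor D/2\rfloor}\le\exp(-D^{1/3}).$$
The path $H_\lambda$ is monotone with trace at most $n$, so it has an $n^{-2}$-net of size $O(n^3)$ in operator norm. Take a union bound over this net and use $\sum_iY_i^2=O_p(n)$. ∎

## E Consistency results

**Proof of Proposition (3.1).** Choose $g\in\mathcal H_{\mathcal W}$ with $\mathbb E[g(W)]\neq0$. The treatment bridge equation gives
$$\langle\varphi_a\otimes g,G\phi_{\mathcal A}(a)\rangle=\mathbb E[g(W)]$$
on a set of positive Lebesgue measure. The left side is real analytic, so the equality holds everywhere. But $\phi_{\mathcal A}(a)\to0$ weakly as $|a|\to\infty$, $G$ is compact, and $\varphi_a$ is bounded. The left side therefore tends to zero, a contradiction. This is a variant of the fact that Gaussian RKHSs contain no nonzero constants [23]. ∎

**Proof of the upper bounds.** By (1) and (2),
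$$\|\hat\theta_{\lambda,\lambda}-\theta\|_\infty\le C\|\hat m_\lambda-m\|_\infty+O_p(n^{-1/2}).$$
The same inequality holds with both estimators averaged over $\lambda$. For each rule in the first row, Lemmas (B.1) and (D.1) bound the error by
$$O_p\Big(M^{\sigma-s}+(1+M^{d/2-s})\sqrt{M^d\log n/n}\Big),$$
where Markov's inequality handles the random choice of $N$. This proves Theorem (4.2)(i).

If $h$ is correct, then $\theta(a)=\mathbb E[h_a(W)]$. Lemma (B.2) and (5) then improve the bias of the selected rule to $O_p(M^{\nu-1/2-s})$. Since $M=N(n^{-1/4})$ tends to infinity and is $O(\log n)$, Theorem (4.1)(i) follows. ∎

**Proof of Theorem (4.1)(ii) and (iii).** For $\lambda\in\Lambda_n$ we have $N\le Cn^{1/(2d)}/\log n$. Lemma (D.1) makes the sampling error $o_p(1)$ uniformly over $\Lambda_n$, so it suffices to bound the bias from below.

In the example of Section (5), take $g=1/4+\epsilon q+c_0+c_1t$. Choose $\epsilon>0$ and $c_0,c_1$ small, with $(c_0,c_1)$ as in Lemma (C.1)(iii). Then $J_\lambda(g)$ is bounded away from zero on compact subsets of $(0,1]$, and $J_\lambda(g)\ge\epsilon J_\lambda(q)-C$. The estimate at the poles does not depend on $\lambda'$.

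For (ii), if $\inf_n\lambda_n>0$, take $q=0$. Otherwise, note that $\|T_k\|_{(s)}\le2k^s$. By Lemma (C.1)(i), the seminorms $J_{\lambda_n}$ are unbounded on the unit ball of $\|\cdot\|_{(s)}$ among functions of $t$. The uniform boundedness principle gives $q$ with $\limsup_nJ_{\lambda_n}(q)=\infty$.

For the second row of (iii), take $q$ from Lemma (C.1)(ii). Then $\inf_{0<\lambda\le1}J_\lambda(g)>0$.

For the first row, let $U,Z,W$ be constant, $\varphi=1$, $h=0$ and $Y=f(A)+\varepsilon$. The treatment bridge is correct, $\theta=f$, and (2) equals $\hat f_\lambda$. Take $f$ from Lemma (C.2). ∎

**Proof of Theorem (4.2)(ii) and (iii).** Use the regression instance just described, which has bound $3$ when $\|f\|_{(s)}\le1$. For (iii), take $f$ from Lemma (C.2). For (ii), take $f=cN^{-s}(1-t^2)T_{N-1}$ when $N=N(\lambda_n)$ is large, and $f=1$ otherwise. By Lemmas (C.1)(i) and (C.2), in each case $\|f-R_\lambda f\|_\infty\ge cN^{\sigma-s}$.

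Fix a small $\delta>0$. If $N(\lambda)\le\delta M$, the bias is at least $c\delta^{\sigma-s}\rho_n$, while Lemma (D.1) bounds the sampling error by $C\delta^{d/2}\rho_n$. The bias dominates when $\delta$ is small enough. If $N(\lambda)>\delta M$, Lemma (D.2) at level $\lfloor\delta M\rfloor$ gives an error of at least $c_\delta\rho_n$. Both lemmas hold simultaneously over their ranges of $\lambda$, which proves the two claims. ∎
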